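# Curvature Integrals in Max-Cut Relaxations: Ordinary Instances Attain the √n Iteration Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Path-following algorithms for semidefinite programming (SDP) reduce the duality gap by a constant factor in $O(\sqrt n)$ iterations. This bound is widely believed to be attained only by contrived examples. We show that ordinary instances of the Max-Cut relaxation attain it.

Consider graphs whose least adjacency eigenvalue is of order $-n$ and has an eigenvector with few entries near zero. If the relaxation improves on the eigenvalue bound by a fixed fraction, then the curvature integral of the central path over a suitable fixed range of gaps is $\Theta(\sqrt n)$. Moreover, every method that moves along line segments in the Frobenius-norm neighborhood of the path needs $\Omega(\sqrt n)$ iterations. If the improvement tends to zero, the integral is $o(\sqrt n)$.

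For $\mathbb Z_2$-synchronization, and for the two-community stochastic block model with at least logarithmic degrees, one specified halving of the gap costs $\Theta(\sqrt n/\lambda)$ such segments with high probability. Here the signal-to-noise ratio $\lambda$ lies between a large constant and a small multiple of $\sqrt n$. For dense irregular graphs on which the relaxation is exact with a margin, such as $K_{m,2m}$, the bound $\Omega(\sqrt n)$ extends to feasible long-step methods in the wide neighborhood, provided that they use the Nesterov-Todd direction with a common primal-dual step length and start at a suitable central point. Finally, a family of planar graphs attains $\sqrt n\log(1/\epsilon)$ in the Frobenius-norm neighborhood for all small $\epsilon$.

**Keywords:** interior-point methods, path-following methods, iteration complexities, curvature, semidefinite programming, Max-Cut, stochastic block model

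## 1 Introduction

Let $C$ be a nonzero real symmetric $n\times n$ matrix with zero diagonal. We study the SDP

$$(P)\qquad \max_X\ C\bullet X\quad\text{s.t.}\quad X_{jj}=1\ \ (j=1,\dots,n),\quad X\succeq0,$$

together with its dual

$$(D)\qquad \min_{y}\ e^Ty\quad\text{s.t.}\quad S=\mathrm{Diag}(y)-C\succeq0,$$

where $e=(1,\dots,1)^T$. When $C$ is a negative multiple of the adjacency matrix $A$ of a graph, $(P)$ is the Max-Cut relaxation of Goemans and Williamson [7]. Other choices of $C$ give standard relaxations for synchronization and community detection [8, 12]. The central path consists of the feasible pairs with

$$X(\nu)S(\nu)=\nu I,\qquad \nu>0. \tag{1}$$

The Mizuno-Todd-Ye predictor-corrector (MTY-PC) algorithm [11] follows this path from $\nu_i$ down to $\nu_f$ in $O(\sqrt n\log(\nu_i/\nu_f))$ iterations. Our aim is to decide when the factor $\sqrt n$ is really present.

Sonnevend, Stoer and Zhao [14] related iteration counts in linear programming (LP) to a curvature integral along the central path. Monteiro and Tsuchiya [13] showed that this integral determines the MTY-PC count in the limit of narrow neighborhoods. Kakihara, Ohara and Tsuchiya [9] extended that result to SDP and symmetric cone programs. They also observed that the integral predicts the count well on benchmark problems, including Max-Cut relaxations. Their work leaves open how large the integral is on such problems.

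The usual expectation is that it is far below $\sqrt n$. A probabilistic heuristic for LP in [11] suggests $n^{1/4}$ in the narrow neighborhood and $\log n$ in the wide one. Vladu [17] proved an $\tilde O(n^{1/3})$ bound for two problems involving M-matrices.

The lower bounds known to us come from LPs built for the purpose. Todd and Ye [16] obtained $\Omega(n^{1/3})$ for long-step methods. Klee-Minty cubes with many redundant constraints give $\sqrt n$ up to logarithmic factors for methods that stay close to the path [6]. The exponential bounds of [1, 3] use enormous coefficients and an enormous reduction of the gap.

We prove that no special construction is needed in SDP. The first two results and the last concern the narrow (Frobenius-norm) neighborhood.

- **A criterion for dense graphs** (Theorem 3.1, Corollaries 3.5 and 3.6). Suppose that $\lambda_{\min}(A)$ is of order $-n$ and has an eigenvector with few entries near zero. Then the order $\sqrt n$ is attained whenever the SDP improves on the eigenvalue bound by a fixed fraction, and is not attained when the improvement tends to zero. It is also attained for almost every block model whose probability matrix is not positive semidefinite, if the degrees are at least logarithmic.
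- **The exact order in planted models** (Corollary 4.3). For synchronization, and for community detection with at least logarithmic degrees, halving $\nu$ from $1/2$ to $1/4$ costs $\Theta(\sqrt n/\lambda)$ with high probability. The signal-to-noise ratio $\lambda$ may range from a large constant to a small multiple of $\sqrt n$.
- **Long steps** (Theorem 5.1). On dense irregular graphs for which the relaxation is exact with a margin, feasible Nesterov-Todd methods in the wide neighborhood need $\Omega(\sqrt n)$ iterations from a suitable central point. This holds for every choice of centering parameters and common primal-dual step lengths in $[0,1]$.
- **High accuracy** (Theorem 5.3). On a family of unweighted planar graphs, both factors of $\sqrt n\log(\nu_i/\nu_f)$ are necessary.

The mechanism is as follows. Once $\nu$ drops below $\lambda_{\max}(C)$, a low-rank part of $X$ carries a fixed share of the diagonal, and $S$ must nearly annihilate this part. Only the diagonal of $S$ can change, so one straight step moves the relevant multipliers $y_j$ by only $O(\sqrt n)$ in the $\ell_1$ norm. To improve on the eigenvalue bound, they must travel a distance of order $n$.

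Section 2 defines the complexity measures. Section 3 proves the criterion, and Section 4 treats planted models. Section 5 deals with long steps and high accuracy, and Section 6 concludes.

## 2 Primal-Dual Algorithms in Max-Cut Relaxations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\mathrm{opt}$ for the optimal value. For a feasible pair $w=(X,S)$, the normalized gap

$$\mu(w):=X\bullet S/n=(e^Ty-C\bullet X)/n$$

is an affine function of $w$. We have

$$\mathrm{opt}\le e^Ty\le \mathrm{opt}+n\mu,\qquad 0\le\mathrm{opt}\le n\lambda_{\max}(C). \tag{2}$$

The last inequality is the *eigenvalue bound*. We will use two facts about matrices $F,G\succeq0$: the quantity $\lambda_{\max}(FG)$ is nondecreasing in each of them, and $F\bullet G\le\mathrm{rank}(F)\,\lambda_{\max}(FG)$.

On the central path, let a dot denote $d/d\nu$, and put

$$U:=\nu X^{-1/2}\dot XX^{-1/2},\qquad V:=\nu S^{-1/2}\dot SS^{-1/2}=X^{1/2}\dot SX^{1/2}.$$

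Differentiating $S=\nu X^{-1}$ and using $\dot X\bullet\dot S=0$ gives

$$U+V=I,\qquad U\bullet V=0,\qquad \|V\|_F^2=\mathrm{Tr}\,V=e^T\dot y,\qquad\|U\|_F^2=n-e^T\dot y. \tag{3}$$

The curvature integral of [9] therefore takes the form

$$I_{PD}(\nu_f,\nu_i)=\int_{\nu_f}^{\nu_i}\kappa(\nu)\frac{d\nu}\nu,\qquad \kappa:=\|V-V^2\|_F^{1/2}=\|U-U^2\|_F^{1/2}.$$

Fix $\beta\in(0,1/2]$. The neighborhood $\mathcal N(\beta)$ consists of the strictly feasible pairs with $\sum_j(\lambda_j(XS)-\mu)^2\le\beta^2\mu^2$.

**Idealized MTY-PC Algorithm.** Set $\nu:=\nu_i$, and repeat the following steps until $\nu=\nu_f$.

1. Move along $w(\nu)-\alpha\nu\dot w(\nu)$, increasing $\alpha$ from $0$, until the point is about to leave $\mathcal N(\beta)$ or its gap equals $\nu_f$.
2. Set $\nu:=(1-\alpha)\nu$ and return to the central point $w(\nu)$.

Let $\#_{PD}$ be the number of iterations of this algorithm. By [9, Theorem 3.1], $\sqrt\beta\,\#_{PD}\to I_{PD}$ as $\beta\downarrow0$ for a fixed instance. We keep $\beta$ fixed and let $n$ grow, so we bound iteration counts directly. The following quantity is a version of the straight line complexity of [2].

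**Definition 2.1.** Let $\#_{\min}$ be the least number of closed line segments in $\mathcal N(\beta)$ whose ranges of $\mu$ cover $[\nu_f,\nu_i]$.

Every MTY-PC algorithm needs at least $\#_{\min}$ iterations, whatever its search direction and its corrector. We call $I_{PD}$, $\#_{\min}$ and $\#_{PD}$ *the three complexities* on $[\nu_f,\nu_i]$. Constants in asymptotic statements about them may depend on $\beta$.

The first lemma supplies all our upper bounds.

**Lemma 2.1.** *Let $N:=1+\min\{\|U\|_F,\|V\|_F\}$ and $J:=\int_{\nu_f}^{\nu_i}N\,d\nu/\nu$. Then*

$$I_{PD}\le J,\qquad \#_{\min}\le\#_{PD}\le1+4J/\sqrt\beta,\qquad J\le(1+\sqrt n)\log(\nu_i/\nu_f).$$

*Proof.* The two expressions for $\kappa$ give $\kappa\le N$, and (3) gives $N\le1+\sqrt n$. It remains to bound $\#_{PD}$.

The diagonal of $X\dot SX=X-\nu\dot X$ reads $(X\odot X)\dot y=e$, where $\odot$ is the entrywise product. Hence $\|V\|_F^2=e^T(X\odot X)^{-1}e$, and

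$$\nu\frac d{d\nu}\|V\|_F^2=-2\nu\,\dot y^T(X\odot\dot X)\dot y=-2\,\mathrm{Tr}(V^2U)=2\,\mathrm{Tr}(U^2V).$$

Thus both $s=\|V\|_F$ and $s=\|U\|_F$ satisfy $|d(s^2)/d\log\nu|\le2(s^2+s^3)$. It follows that $1/N$ is $1$-Lipschitz in $\log\nu$.

Along a predictor step, $XS$ is similar to $\nu[(1-\alpha)I+\alpha^2(V-V^2)]$. The step stays in $\mathcal N(\beta)$ while $\alpha^2\kappa^2\le\beta(1-\alpha)$, in particular for $\alpha\le\sqrt\beta/(2N)$. On an interval of this length in $\log\nu$, the function $N$ loses at most a factor of two. So every iteration except the last contributes at least $\sqrt\beta/4$ to $J$. □

The second lemma is the only property of $\mathcal N(\beta)$ that the lower bounds use.

**Lemma 2.2.** *If a line segment in $\mathcal N(\beta)$ has endpoints with gaps $\nu\ge\nu'$, then*

$$\lambda_{\max}\big((X(\nu)+X(\nu'))\,(S(\nu)+S(\nu'))\big)\le24\nu.$$

*Proof.* Let $(X,S)\in\mathcal N(\beta)$ have gap $\nu$. Let $\xi_1,\dots,\xi_{2n}$ be the eigenvalues of $XX(\nu)^{-1}$ and $SS(\nu)^{-1}$. The identity $(X-X(\nu))\bullet(S-S(\nu))=0$ gives $\sum\xi_k=2n$. Also

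$$\prod_k\xi_k=\det(XS/\nu)=\prod_j(1+t_j),\qquad\text{where }\sum_j t_j=0,\quad\|t\|\le\beta.$$

With $\omega(s):=s-\log(1+s)\ge0$, we obtain

$$\sum_k\omega(\xi_k-1)=\sum_j\omega(t_j)\le\sum_{p\ge2}\beta^p/p=\omega(-\beta).$$

Hence every $\xi_k\ge1-\beta\ge1/2$, so $X(\nu)\preceq2X$ and $S(\nu)\preceq2S$.

Apply this at both endpoints. The quantity in the lemma is then at most $16$ times the value of $\lambda_{\max}(XS)$ at the midpoint, and that value is at most $3\nu/2$. □

## 3 Curvature Integrals and Iteration Complexity in Max-Cut Relaxations

Let $\rho$ be the largest Euclidean norm of a row of $C$. Let $r(\tau)$ be the number of eigenvalues of $C$ that exceed $\tau$; this is a threshold rank, as in [4]. Multiplying $C$ by a positive number only rescales $S$ and $\nu$. When $\lambda_{\max}(C)=1$, we measure the improvement on the eigenvalue bound by

$$\Delta:=1-\mathrm{opt}/n\in[0,1].$$

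The main result bounds the three complexities from both sides in terms of $\Delta$.

**Theorem 3.1.** *Let $\lambda_{\max}(C)=1$ and $b:=\|C\|$.*

*(i) On every interval $[\nu_f,\nu_i]$, the quantity $J$ of Lemma 2.1 satisfies*

$$J\le\log(\nu_i/\nu_f)+\sqrt{(\Delta+3\rho)\,n/\nu_f}.$$

*(ii) Let $0<\delta\le\Delta$ and $\rho\le\delta^2/16$. Suppose that some $a\in[-1,1]^n$ satisfies $a^TCa\ge\|a\|^2-\delta^2n/4$, and that $a_j^2\ge\delta$ for all but at most $\Delta n/4$ indices. Put $r:=r(\delta/8)$. Then, on the interval $[\delta/4,2]$,*

$$\#_{\min}\ge\frac{\delta^3}{2000}\sqrt{\frac n{br}},\qquad I_{PD}\ge\frac{\delta^3}{200}\,\frac{\sqrt{n/b}}{r^{1/4}}-r^{1/4}\log\frac8\delta.$$

The proof has three ingredients. Lemma 3.2 isolates a low-rank part $M$ of $X$. Lemma 3.3 shows that $y_j$ moves slowly when $M_{jj}$ is large. Proposition 3.4 turns the distance traveled by $y$ into a lower bound.

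Put $Y:=\mathrm{Diag}(y)$ and $B:=Y^{-1/2}CY^{-1/2}$. On the central path, $B\prec I$ and

$$X=\nu Y^{-1/2}(I-B)^{-1}Y^{-1/2}.$$

Let $\Pi$ be the spectral projector of $B$ for the eigenvalues above $1/2$, and define

$$M:=\nu Y^{-1/2}\Pi(I-B)^{-1}Y^{-1/2}. \tag{4}$$

**Lemma 3.2.** *At every central point we have $y\ge\nu e$, $M\succeq0$, $0\preceq X-M\preceq2I$, $\mathrm{rank}\,M\le r(\nu/2)$, and*

$$\Big|M_{jj}-1+\frac\nu{y_j}\Big|\le\frac{6\rho^2}{y_j^2}\qquad\text{for all }j. \tag{5}$$

*If $\lambda_{\max}(C)=1$ and $\nu=1+\eta$ with $\eta\ge\rho$, then also $y\le(1+2\eta)e$.*

*Proof.* We have $y_j=S_{jj}\ge1/(S^{-1})_{jj}=\nu$. The rank of $\Pi$ is the number of positive eigenvalues of $C-Y/2$. Since $C-Y/2\preceq C-\nu I/2$, this is at most $r(\nu/2)$.

Let $f(t):=1/(1-t)$ for $t\le1/2$ and $f(t):=0$ otherwise. Then

$$X-M=\nu Y^{-1/2}f(B)Y^{-1/2},\qquad 0\le f\le2,\qquad |f(t)-1-t|\le6t^2.$$

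This gives the bounds on $X-M$. Since $B_{jj}=0$ and $(B^2)_{jj}\le\rho^2/(\nu y_j)$, it also gives (5).

In the last case, $B\preceq I/\nu$, so $(I-B)^{-1}\preceq I+B+(\nu/\eta)B^2$. The diagonal of this inequality gives $y_j/\nu\le1+\rho^2/(\eta\nu)$. Hence $y_j\le\nu+\eta$. □

**Lemma 3.3.** *Let $M\succeq0$ be any matrix of rank at most $r$.*

*(i) If $S,S'\succ0$ are dual feasible with multipliers $y,y'$, then*

$$\sum_j\frac{M_{jj}(y_j-y_j')^2}{y_j+y_j'+2\|C\|}\le r\,\lambda_{\max}\big(M(S+S')\big).$$

*(ii) At a central point with $M\preceq X$,*

$$\sum_j\frac{M_{jj}\,\nu\dot y_j^2}{y_j+\|C\|}\le2\sqrt r\,\kappa^2+r.$$

*Proof.* (i) Let $T:=S+S'$ and $H:=S-S'$. The matrix $H$ is diagonal, and $-T\preceq H\preceq T$ implies $HT^{-1}H\preceq T$. Since $T\preceq D:=\mathrm{Diag}(y+y')+2\|C\|I$, we get $HD^{-1}H\preceq T$. Take the inner product with $M$.

(ii) Let $Q:=X^{-1/2}MX^{-1/2}$. Then $0\preceq Q\preceq I$, $\mathrm{Tr}\,Q\le r$ and $\|Q\|_F\le\sqrt r$. Since $S\preceq Y+\|C\|I$, the left side is at most

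$$\nu M\bullet\dot SS^{-1}\dot S=Q\bullet V^2.$$

Finally, $(V-I)^2\succeq0$ gives $V^2\preceq2(V^2-V)+I$. □

We write $y\vee\ell$ for the vector with entries $\max\{y_j,\ell\}$.

**Proposition 3.4.** *Let $b\ge\max\{1,\|C\|\}$, $\nu_f<\nu_i\le2$ and $r\ge\max\{1,r(\nu_f/2)\}$. Let $\ell,\theta>0$ satisfy $1-\nu_i/\ell-6\rho^2/\ell^2\ge\theta$, and put*

$$L:=\|y(\nu_i)\vee\ell-y(\nu_f)\vee\ell\|_1.$$

*Then, on $[\nu_f,\nu_i]$,*

$$\#_{\min}\ge\frac{\sqrt\theta\,L}{40\sqrt{bnr}},\qquad I_{PD}\ge\frac{\sqrt\theta\,L}{4\sqrt{bn}\;r^{1/4}}-r^{1/4}\log\frac{\nu_i}{\nu_f}.$$

*Proof.* Throughout the interval, (2) gives $e^Ty\le3bn$. By Lemma 3.2, the matrix (4) has rank at most $r$, and $M_{jj}\ge\theta$ whenever $y_j\ge\ell$.

A cover by $\#_{\min}$ segments divides $[\nu_f,\nu_i]$ into at most $\#_{\min}$ intervals $[\nu',\nu]$ to which Lemma 2.2 applies. For one of them, write $y=y(\nu)$ and $y'=y(\nu')$. Lemma 3.3(i), with $M$ taken at $\nu$, and the Cauchy-Schwarz inequality give

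$$\sum_{j:\,y_j\ge\ell}|y_j-y_j'|\le\sqrt{48r\cdot8bn/\theta}.$$

Taking $M$ at $\nu'$ gives the same bound for the indices with $y_j'\ge\ell$. Hence $\|y\vee\ell-y'\vee\ell\|_1\le40\sqrt{bnr/\theta}$. Summing over the intervals proves the first inequality.

In the same way, Lemma 3.3(ii) gives

$$\sum_{j:\,y_j\ge\ell}|\nu\dot y_j|\le\sqrt{\nu\cdot4bn\,(2\sqrt r\kappa^2+r)/\theta}\le4\sqrt{bn/\theta}\,\big(r^{1/4}\kappa+r^{1/2}\big).$$

Integrating against $d\nu/\nu$ proves the second. □

*Proof of Theorem 3.1.* (i) Let $\nu_1:=1+\rho$. Lemma 3.2 gives $e^Ty(\nu_1)\le(1+2\rho)n$, and $e^Ty(\nu)\ge n\nu$ for all $\nu$. By (2) and (3),

$$\int_0^{\nu_1}\|V\|_F^2\,d\nu\le e^Ty(\nu_1)-\mathrm{opt}\le(\Delta+2\rho)n,$$

$$\int_{\nu_1}^\infty\|U\|_F^2\,d\nu\le e^Ty(\nu_1)-n\nu_1\le\rho n.$$

So $\int_0^\infty(N-1)^2d\nu\le(\Delta+3\rho)n$. The Cauchy-Schwarz inequality gives the claim.

(ii) Let $y=y(\delta/4)$. By (2), $\sum_j(1-y_j)_+\ge(\Delta-\delta/4)n\ge3\Delta n/4$. Each term of this sum is at most one. Discarding the exceptional indices gives

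$$\sum_ja_j^2(1-y_j)_+\ge\delta^2n/2.$$

On the other hand, $a^TSa\ge0$ gives $\sum_ja_j^2(y_j-1)\ge-\delta^2n/4$. Adding the two inequalities and using $a_j^2\le1$, we find

$$\sum_j(y_j-1)_+\ge\delta^2n/4. \tag{6}$$

Put $\eta:=\delta^2/16$ and $\ell:=1+2\eta$, and apply Proposition 3.4 on the subinterval $[\delta/4,1+\eta]$. We may take $\theta=\eta/2$, because $\eta/(1+2\eta)-6\eta^2\ge\eta/2$ for $\eta\le1/16$.

By Lemma 3.2, $y(1+\eta)\vee\ell=\ell e$. So (6) gives $L\ge\delta^2n/4-2\eta n=\delta^2n/8$. Thus $\sqrt\theta L\ge\delta^3n/50$, and both bounds follow. □

For a graph with adjacency matrix $A$ we take $C=-A/|\lambda_{\min}(A)|$.

**Corollary 3.5.** *[Dense graphs] Consider a sequence of graphs with $n\to\infty$ and $|\lambda_{\min}(A)|=\Omega(n)$.*

*(i) If $\Delta\to0$, the three complexities are $o(\sqrt n)$ on every fixed interval.*

*(ii) Suppose that $\liminf\Delta>0$, and that $\lambda_{\min}(A)$ has eigenvectors $a$ with $\|a\|_\infty=1$ and*

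$$\lim_{t\downarrow0}\ \limsup_{n\to\infty}\ \frac1n\big|\{j:|a_j|<t\}\big|=0.$$

*Then the three complexities are $\Theta(\sqrt n)$ on some fixed interval.*

*Proof.* The entries of $C$ are $O(1/n)$. Hence $\rho\to0$, $b\le\|C\|_F=O(1)$ and $r(\tau)\le\|C\|_F^2/\tau^2$. Apply Lemma 2.1 and Theorem 3.1, with a small fixed $\delta$ in case (ii). □

For random graphs we use the following result [10, Theorem 5.2]. If the edges are independent, each has probability at most $p$, and $np\ge\log n$, then with probability tending to one

$$\|A-\mathbb EA\|=O(\sqrt{np}). \tag{7}$$

**Corollary 3.6.** *[Generic block models] Fix $k\ge2$ and proportions $\pi_1,\dots,\pi_k>0$ with sum one. Divide the vertices into classes of sizes $(\pi_s+o(1))n$. Join vertices of classes $s$ and $t$ independently with probability $p_nP_{st}$, where $(\log n)/n\le p_n\le1$.*

*For Lebesgue-almost every symmetric $P\in[0,1]^{k\times k}$ that is not positive semidefinite, the three complexities are $\Theta(\sqrt n)$ on a fixed interval, with probability tending to one. The interval and the constants depend on $P$ and $\pi$.*

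*Proof.* The matrix $P\,\mathrm{Diag}(\pi)$ is similar to $\mathrm{Diag}(\pi)^{1/2}P\,\mathrm{Diag}(\pi)^{1/2}$, so its least eigenvalue $-\lambda_0$ is negative. Outside a null set of $P$, this eigenvalue is simple. Since Lebesgue measure on symmetric matrices is orthogonally invariant, we may also assume that the entries of its eigenvector $\bar a$ are nonzero and not all of the same modulus.

Normalize $\|\bar a\|_\infty=1$. Let $s(j)$ be the class of vertex $j$, and put $a_j:=\bar a_{s(j)}$. By (7), $C$ is within $o(1)$ in operator norm of the matrix with entries $-P_{s(j)s(j')}/(n\lambda_0)$. Therefore $\rho\to0$, $b=O(1)$, $\|Ca-a\|=o(\sqrt n)$, and $r(\tau)\le k$ for each fixed $\tau>0$.

Since the eigenvalue is simple, there is a fixed $g>0$ with

$$C\preceq(1-g+o(1))I+g\,aa^T/\|a\|^2.$$

Every feasible $X$ has $a^TXa\le\|a\|_1^2$, and $\|a\|_1^2/(n\|a\|^2)$ tends to a limit less than one. So $\liminf\Delta>0$, and Theorem 3.1(ii) and Lemma 2.1 apply. □

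**Remark 3.1.** Some assumption on the eigenvector is necessary. The graph $K_{m,m}$ has $\Delta=0$. Adding $2m$ isolated vertices raises $\Delta$ to $1/2$ but does not change $\kappa$.

The exponent of $r$ in the bound for $I_{PD}$ is best possible. For a disjoint union of $r$ copies of $K_{m,2m}$, the central path is block diagonal, and so $\kappa=O(r^{1/4}\sqrt{n/r})$.

## 4 Curvature Integrals in Planted Models

In the standard planted models, the leading eigenvector is a sign vector up to noise. The multipliers then travel a distance proportional to the noise level, and a finer analysis is needed.

For $z\in\{\pm1\}^n$, define the *signed degrees* and their deviation by

$$d_j:=z_j(Cz)_j,\qquad \mathrm{dev}(d):=\min_{t\in\mathbb R}\|d-te\|_1. \tag{8}$$

**Theorem 4.1.** *There are absolute constants $\varepsilon_0,c,K>0$ with the following property. Let $C=zz^T/n+E$, where $\|E\|\le\varepsilon$ and $n^{-1/2}\le\varepsilon\le\varepsilon_0$. Then, on $[1/4,1/2]$,*

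$$\min\{I_{PD},\#_{\min}\}\ge c\,\frac{\mathrm{dev}(d)}{\sqrt n}-K\varepsilon^2\sqrt n-1,\qquad J\le K\varepsilon\sqrt n.$$

Conjugation by $\mathrm{Diag}(z)$ lets us assume that $z=e$, so that $d=e+Ee$. The next lemma expands the central path to first order in the noise. Its equations are of mean-field type, in the spirit of the statistical-mechanics analysis of these relaxations in [8].

**Lemma 4.2.** *For each $\nu\in\{1/4,1/2\}$ there is a scalar $c_\nu$ such that*

$$\Big\|y-c_\nu e-\frac{2(1-\nu)}{2-\nu}\,d\Big\|_1=O(\varepsilon^2n),\qquad\|y-e\|=O(\varepsilon\sqrt n),\qquad e^TSe=O(\varepsilon^2n),$$

*with absolute implied constants.*

*Proof.* We have $\rho\le2\varepsilon$, $\|C\|\le2$ and $r(1/8)=1$. So the matrix (4) has the form $M=vv^T$, with $|v_j|\le1$. Choose the sign of $v$ so that $\bar v:=e^Tv/n\ge0$.

i) *The size of $v$.* We have $C\bullet X\ge\mathrm{opt}-n\nu\ge e^TCe-n/2$. Therefore $e^TXe/n\ge(1/2-2\varepsilon)n$. Since $X-M\preceq2I$, this gives $\bar v\ge1/2$ for small $\varepsilon_0$.

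Let $t$ be the eigenvalue of $B$ above $1/2$. By (4),

$$Cv=tYv,\qquad v^TYv=\frac\nu{1-t},\qquad v^TSv=\nu.$$

As $v^TYv\ge\nu n/4$, we obtain $0<1-t\le4/n\le4\varepsilon^2$.

ii) *Scalar equations.* Put $h:=Yv$. By (5), $|h_j^2-y_j(y_j-\nu)|\le24\varepsilon^2$. Define

$$\phi(x):=\tfrac12\big(\nu+\sqrt{\nu^2+4x^2}\big),\qquad\psi(x):=x/\phi(x).$$

Then $\phi(\phi-\nu)=x^2$, and the derivatives $\phi',\phi'',\psi'$ are bounded on $\mathbb R$. Since $y_j\ge\nu$ and $\phi\ge\nu$,

$$y_j=\phi(h_j)+O(\varepsilon^2),\qquad v_j=\psi(h_j)+O(\varepsilon^2). \tag{9}$$

iii) *Linearization.* Let $s:=\bar v/t\in[1/2,2]$. Then $h=Cv/t=se+Ev/t$, so $\|h-se\|=O(\varepsilon\sqrt n)$. By (9), $\|v-\psi(s)e\|=O(\varepsilon\sqrt n)$.

Averaging the entries of $v$ gives $s=\psi(s)+O(\varepsilon)$, that is, $\phi(s)=1+O(\varepsilon)$. Put $s_0:=\sqrt{1-\nu}$. We have $\phi(s_0)=1$, and $\phi'$ is bounded away from zero on $[1/2,2]$. Hence $s=s_0+O(\varepsilon)$, and consequently

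$$\|v-s_0e\|=O(\varepsilon\sqrt n),\qquad\|y-e\|=O(\varepsilon\sqrt n),\qquad\|h-se-s_0Ee\|=O(\varepsilon^2\sqrt n).$$

Now expand $\phi(h_j)$ about $s$ in (9). The remainders sum to $O(\|h-se\|^2)=O(\varepsilon^2n)$. Using also $\|Ee\|_1\le\varepsilon n$, we get

$$\|y-\phi(s)e-s_0\phi'(s_0)Ee\|_1=O(\varepsilon^2n).$$

Since $s_0\phi'(s_0)=2(1-\nu)/(2-\nu)$, this is the first assertion.

iv) *The dual value.* Let $u:=v-s_0e$, so that $\|u\|_\infty\le2$. Then

$$u^TSu\le\sum_jy_ju_j^2+2\|u\|^2\le3\|u\|^2+2\|y-e\|\,\|u\|=O(\varepsilon^2n).$$

Finally, $s_0^2\,e^TSe\le2v^TSv+2u^TSu=O(\varepsilon^2n)$. □

*Proof of Theorem 4.1.* By (3) and Lemma 4.2,

$$\int_{1/4}^{1/2}\|V\|_F^2\,d\nu=e^TS(1/2)e-e^TS(1/4)e=O(\varepsilon^2n).$$

The Cauchy-Schwarz inequality gives the bound on $J$.

For the lower bound, apply Proposition 3.4 with $b=2$, $r=1$, $\ell=3/4$ and $\theta=1/4$. Since $(3/4-y_j)_+\le(1-y_j)^2$, replacing $y$ by $y\vee\ell$ at either end of the interval changes it by $O(\varepsilon^2n)$ in the $\ell_1$ norm.

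The coefficient of $d$ in Lemma 4.2 is $2/3$ at $\nu=1/2$ and $6/7$ at $\nu=1/4$. Therefore $L\ge\frac4{21}\mathrm{dev}(d)-O(\varepsilon^2n)$. □

We apply the theorem to two models. In both, $z\in\{\pm1\}^n$ is arbitrary and $C_{jj}=0$.

- **$\mathbb Z_2$-synchronization** [8]. For $j<k$, let $C_{jk}=z_jz_k/n+W_{jk}/\lambda$, where the $W_{jk}$ are independent centered Gaussians of variance $1/n$.
- **Stochastic block model.** Vertices $j$ and $k$ are joined independently, with probability $p$ if $z_j=z_k$ and probability $q<p$ otherwise. We assume $(\log n)/n\le p\le1/2$. As in [12], we use the centered adjacency matrix:

$$C_{jk}=\frac{2A_{jk}-(p+q)}{n(p-q)}\quad(j\ne k),\qquad\lambda:=\frac{n(p-q)}{\sqrt{np}}.$$

**Corollary 4.3.** *There is an absolute constant $K_0$ such that the following holds in both models. If $K_0\le\lambda\le\sqrt n/K_0$, then with probability tending to one, the three complexities on $[1/4,1/2]$ are $\Theta(\sqrt n/\lambda)$.*

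*Proof.* In both models, $E=C-\mathbb EC-I/n$. By the standard bound $\|W\|\le3$, or by (7), we may take $\varepsilon=K_1/\lambda$ with probability tending to one. Here $K_1\ge1$ is an absolute constant.

To bound $\mathrm{dev}(d)$, choose disjoint sets $H,H'$ of size $\lfloor n/4\rfloor$ inside the larger class of $z$. Condition on all entries except those between $H$ and $H'$. The variables $d_j$, $j\in H$, are then independent. Each is an affine image of a Gaussian variable, or of a binomial variable whose variance tends to infinity, and each has standard deviation $\Theta(1/\lambda)$.

By the Berry-Esseen theorem, there is an absolute $c'>0$ such that, for large $n$, each $d_j$ falls in any given interval of length $2c'/\lambda$ with probability at most $1/2$. Divide $H$ into pairs. With probability tending to one, at least a third of the pairs satisfy $|d_j-d_k|>c'/\lambda$. Hence $\mathrm{dev}(d)=\Omega(n/\lambda)$.

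For large $K_0$, the first term in the lower bound of Theorem 4.1 dominates. The upper bounds follow from Lemma 2.1. □

In particular, at any fixed signal-to-noise ratio above $K_0$, a typical instance has the worst-case order $\sqrt n$. If $p=a\log n/n$ and $q=a'\log n/n$, with fixed $a\ge1$ and $a'<a$, the order is $\sqrt{n/\log n}$.

## 5 Notes on the Extension to Long Steps and High Accuracy

### 5.1 Long-Step Algorithms

For $\gamma\in(0,1)$, the wide neighborhood $\mathcal N_{-\infty}(\gamma)$ consists of the strictly feasible pairs with $\lambda_{\min}(XS)\ge\gamma\mu$.

Given such a pair, choose $P$ with $PXP^T=P^{-T}SP^{-1}=:Z$. The eigenvalues of $Z^2$ are those of $XS$. The Nesterov-Todd direction [15] with centering parameter $\sigma$ preserves the linear constraints and satisfies

$$P\Delta XP^T+P^{-T}\Delta SP^{-1}=\sigma\mu Z^{-1}-Z. \tag{10}$$

By a *long-step algorithm* we mean any sequence of updates

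$$(X,S)\mapsto(X,S)+\alpha(\Delta X,\Delta S),\qquad \alpha,\sigma\in[0,1],$$

whose iterates lie in $\mathcal N_{-\infty}(\gamma)$. The parameters may vary from step to step and may be chosen with full knowledge of the instance.

**Theorem 5.1.** *Fix $\gamma,\delta\in(0,1)$ and $0<\nu_i\le\gamma\delta/16$. There are $\nu_f\in(0,\nu_i)$, $c>0$ and $n_0$, depending only on $\gamma,\delta,\nu_i$, with the following property.*

*Let $n\ge n_0$ and $|C_{jk}|\le1/n$ for all $j,k$. Suppose that the signed degrees (8) of some $z\in\{\pm1\}^n$ satisfy*

$$\mathrm{Diag}(d)-C\succeq\delta\,(I-zz^T/n),\qquad\mathrm{dev}(d)\ge\delta n. \tag{11}$$

*Then every long-step algorithm started at $w(\nu_i)$ needs at least $c\sqrt n$ iterations to reach $\mu\le\nu_f$.*

The first condition in (11) says that $d$ certifies the optimality of $zz^T$ with a margin. For a bipartite graph, take $C=-A/n$ and let $z$ be the bipartition. Then (11) says that the algebraic connectivity, and the mean absolute deviation of the degrees from their median, are both at least $\delta n$. For example, $K_{m,2m}$ satisfies (11) with $\delta=1/9$.

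The neighborhood restricts only the small eigenvalues of $XS$. The next lemma shows that the search direction controls the large ones. Its last step is a case of the matrix arithmetic-geometric mean inequality [5].

**Lemma 5.2.** *Let $\Lambda:=\nu_i/\gamma$. A long-step algorithm started at $w(\nu_i)$ satisfies $\mu\le\nu_i$ and $\lambda_{\max}(XS)\le\Lambda$ at every point of every step.*

*Proof.* A step multiplies $\mu$ by $1-\alpha(1-\sigma)\le1$. For the second claim we use induction, so assume $Z\preceq\sqrt\Lambda\,I$. The neighborhood condition gives

$$\sigma\mu Z^{-1}\preceq\sqrt{\mu/\gamma}\,I\preceq\sqrt\Lambda\,I.$$

Let $F,G\succ0$ be the scaled primal and dual matrices after any part $\alpha'\in[0,\alpha]$ of the step. By (10),

$$F+G=(2-\alpha')Z+\alpha'\sigma\mu Z^{-1}\preceq2\sqrt\Lambda\,I.$$

Hence $F^{1/2}GF^{1/2}\preceq2\sqrt\Lambda\,F-F^2\preceq\Lambda I$. □

*Proof of Theorem 5.1.* The assumptions give

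$$\|C\|_F\le1,\quad \rho^2\le1/n,\quad r(\tau)\le\tau^{-2},\quad \delta/2\le d_j\le1,\quad \mathrm{opt}=z^TCz.$$

By (2), $e^Ty\le2n$ along the trajectory. Put

$$\zeta_0:=\nu_i^2\delta^3/64,\qquad\nu_f:=\zeta_0^2/48,\qquad\ell:=\delta/4,\qquad\Phi(y):=\|y\vee\ell-d\|_1.$$

Since $y>0$ and $d\ge2\ell e$, we have $\frac12\|y-d\|_1\le\Phi(y)\le\|y-d\|_1$.

Cut the last step at the point where $\mu=\nu_f$. We estimate $\Phi$ at the start, at the end, and over one step.

i) *At the start, $\Phi\ge\zeta_0n/2$.* Write $\|y-d\|_1=\zeta n$, and let $M$ be the matrix (4). Its rank is bounded independently of $n$, so $S\bullet M=O(1)$. By (11),

$$\delta\,(I-zz^T/n)\bullet M\le\big(S+\mathrm{Diag}(d-y)\big)\bullet M\le\zeta n+O(1).$$

Write $M_{jk}=z_jz_k\,p_j^Tp_k$ with vectors $\|p_j\|\le1$, and let $\bar p$ be their mean. The left side equals $\delta\sum_j\|p_j-\bar p\|^2$. Hence

$$\sum_j\big|M_{jj}-\|\bar p\|^2\big|\le2\sum_j\|p_j-\bar p\|\le2n\sqrt{\zeta/\delta}+O(\sqrt n).$$

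By (5), $M_{jj}=1-\nu_i/y_j+O(1/n)$. Since $y_j\ge\nu_i$, we also have $|\nu_i/y_j-\nu_i/d_j|\le2|y_j-d_j|/\delta$. Therefore

$$\mathrm{dev}\big((\nu_i/d_j)_j\big)\le\big(2\sqrt{\zeta/\delta}+2\zeta/\delta\big)n+O(\sqrt n).$$

The minimum in (8) is attained at an entry of the vector, and $|1/d_j-1/d_k|\ge|d_j-d_k|$. So the left side is at least $\nu_i\,\mathrm{dev}(d)\ge\nu_i\delta n$. For large $n$ this forces $\zeta\ge\zeta_0$.

ii) *At the end, $\Phi\le\zeta_0n/4$.* We have $\|y-d\|_1=\|Sz\|_1=s^TSz$ for some sign vector $s$. Here $s^TSs\le3n$ and $z^TSz=e^Ty-\mathrm{opt}\le n\nu_f$. Since $S\succeq0$, it follows that $\|y-d\|_1\le n\sqrt{3\nu_f}=\zeta_0n/4$.

iii) *One step changes $\Phi$ by $O(\sqrt n)$.* At an iterate, $S\succeq\gamma\mu X^{-1}$, so $y_j\ge\gamma\mu$. This inequality is affine, so it holds along the steps as well. Thus $B$ always has at most $r:=r(\gamma\nu_f/2)\le4/(\gamma\nu_f)^2$ eigenvalues above $1/2$.

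Lemma 5.2 gives $Y^{1/2}XY^{1/2}\preceq\Lambda(I-B)^{-1}$. Hence $Y^{1/2}XY^{1/2}$ has at most $r$ eigenvalues above $2\Lambda$. Let $Y^{1/2}MY^{1/2}$ now denote the corresponding spectral part. Then

$$0\preceq M\preceq X,\qquad\mathrm{rank}\,M\le r,\qquad M_{jj}\ge1-2\Lambda/y_j.$$

As $\ell\ge4\Lambda$, we have $M_{jj}\ge1/2$ whenever $y_j\ge\ell$.

Let $(X,S)$ and $(X',S')$ be the endpoints of a step. Lemma 5.2 at the midpoint gives $\lambda_{\max}((X+X')(S+S'))\le4\Lambda\le1$. Apply Lemma 3.3(i) and the Cauchy-Schwarz inequality with $M$ taken at each endpoint. We obtain

$$\|y\vee\ell-y'\vee\ell\|_1\le2\sqrt{2r\cdot6n}\le\frac{14\sqrt n}{\gamma\nu_f}.$$

The three estimates prove the theorem with $c=\zeta_0\gamma\nu_f/56$. □

**Remark 5.1.** The search direction enters only through Lemma 5.2. The theorem therefore also holds for arbitrary directions, provided that the steps are line segments, never increase $\mu$, and keep all eigenvalues of $XS$ in $[\gamma\mu,\mu/\gamma]$.

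### 5.2 High Accuracy

The preceding results concern a bounded reduction of the gap. We now show that the logarithmic factor is also necessary.

Let $G_m$ consist of $m$ disjoint edges and two further vertices, which we call hubs. The hubs are not adjacent, and each is joined to all $2m$ other vertices. This graph is planar and has $n=2m+2$ vertices. We take $C=-A$.

**Theorem 5.3.** *For large $m$, the three complexities of $G_m$ are $\Theta(\sqrt n\log(\nu_i/\nu_f))$, uniformly over $\nu_i\le1/2$ and $0<\nu_f\le\nu_i/100$.*

*Proof.* The upper bounds are in Lemma 2.1.

By symmetry, the central multipliers take one value $u$ at the hubs and one value $1+x$ elsewhere. The matrix $S$ splits into the scalar $x$ repeated $m$ times, the scalar $2+x$ repeated $m-1$ times, the scalar $u$, and the block

$$\begin{pmatrix}2+x&2\sqrt m\\2\sqrt m&u\end{pmatrix}.$$

Put $p:=u-4m/(2+x)>0$. Then $\det S=x^m(2+x)^m\,u\,p$. The central point minimizes $e^Ty/\nu-\log\det S$. Differentiating with respect to $p$ and $x$ gives

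$$\frac2\nu=\frac1u+\frac1p,\qquad \frac{2x^2(4+x)}{(2+x)^2}=\nu\Big[1+\frac x{2+x}\Big(1-\frac4{u(2+x)}\Big)\Big].$$

The first equation gives $\nu/2\le p\le\nu$. In the second, the bracket lies in $[1,2]$, and the left side is increasing in $x$ and exceeds $1$ at $x=1$. For $\nu\le1/2$ we therefore have $x<1$ and $\nu/2\le x^2\le2\nu$.

For $m\ge3$, the quantity $q:=2m-u=2mx/(2+x)-p$ thus satisfies

$$m\sqrt\nu/5\le q\le m\sqrt{2\nu}.$$

In particular,

$$\log\frac{q(\nu_i)}{q(\nu_f)}\ge\frac12\log\frac{\nu_i}{50\nu_f}\ge\frac1{14}\log\frac{\nu_i}{\nu_f}. \tag{12}$$

Let $j$ be a hub, let $v$ be the $j$th column of $X(\nu)$, and put $M:=vv^T$. Then $M\preceq X(\nu)$ and $M_{jj}=1$. Note that $u\le2m$ and $\|C\|\le2m$.

If one segment in $\mathcal N(\beta)$ covers $[\nu',\nu]\subseteq[\nu_f,\nu_i]$, Lemmas 2.2 and 3.3(i) give

$$|q(\nu)-q(\nu')|\le\sqrt{192\,m\nu}\le70\,q(\nu)/\sqrt m.$$

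Similarly, Lemma 3.3(ii) gives

$$|\nu\dot q|\le\sqrt{4m\nu(2\kappa^2+1)}\le15(\kappa+1)\,q/\sqrt m.$$

So each segment changes $\log q$ by $O(1/\sqrt m)$, and the total change of $\log q$ is at most $15\,(I_{PD}+\log(\nu_i/\nu_f))/\sqrt m$. Comparing with (12) proves the lower bounds. □

## 6 Conclusions

We have estimated the curvature integral of [9] on Max-Cut relaxations and proved matching bounds for iteration counts at a fixed opening of the neighborhood. For dense graphs with a least eigenvalue of order $-n$ and an eigenvector with few entries near zero, the order $\sqrt n$ appears exactly when the SDP improves on the eigenvalue bound by a fixed fraction. In the two planted models, within the stated range of $\lambda$, the order is $\sqrt n/\lambda$. The $n^{1/4}$ behavior anticipated for LP therefore fails for standard families of SDPs. On graphs as simple as $K_{m,2m}$, the long-step algorithms of Section 5.1 also need $\Omega(\sqrt n)$ iterations from suitable central points.

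The results are asymptotic, and we have not optimized the constants. They do not cover curved steps or infeasible iterates. In the wide neighborhood, they do not cover unequal primal and dual step lengths or Mehrotra-type corrections, because the proof of Lemma 5.2 does not apply to those steps. It remains open whether these features of practical solvers provably remove the factor $\sqrt n$ on the instances studied here.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2(1):140–178, 2018.

[2] X. Allamigeon, D. Dadush, G. Loho, B. Natura, and L. A. Végh. Interior point methods are not worse than simplex. arXiv:2206.08810.

[3] X. Allamigeon, S. Gaubert, and N. Vandame. No self-concordant barrier interior point method is strongly polynomial. arXiv:2201.02186.

[4] B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. In *Proc. FOCS*, 2011.

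[5] R. Bhatia and F. Kittaneh. On the singular values of a product of operators. *SIAM J. Matrix Anal. Appl.*, 11(2):272–277, 1990.

[6] A. Deza, T. Terlaky, and Y. Zinchenko. Central path curvature and iteration-complexity for redundant Klee-Minty cubes. In *Advances in Applied Mathematics and Global Optimization*, pages 223–256. Springer, 2009.

[7] M. X. Goemans and D. P. Williamson. Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM*, 42(6):1115–1145, 1995.

[8] A. Javanmard, A. Montanari, and F. Ricci-Tersenghi. Phase transitions in semidefinite relaxations. *Proc. Natl. Acad. Sci. USA*, 113(16):E2218–E2223, 2016.

[9] S. Kakihara, A. Ohara, and T. Tsuchiya. Curvature integrals and iteration complexities in SDP and symmetric cone programs. Preprint, September 2011.

[10] J. Lei and A. Rinaldo. Consistency of spectral clustering in stochastic block models. *Ann. Statist.*, 43(1):215–237, 2015.

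[11] S. Mizuno, M. J. Todd, and Y. Ye. On adaptive-step primal-dual interior-point algorithms for linear programming. *Math. Oper. Res.*, 18(4):964–981, 1993.

[12] A. Montanari and S. Sen. Semidefinite programs on sparse random graphs and their application to community detection. In *Proc. STOC*, 2016.

[13] R. D. C. Monteiro and T. Tsuchiya. A strong bound on the integral of the central path curvature and its relationship with the iteration-complexity of primal-dual path-following LP algorithms. *Math. Program.*, 115(1):105–149, 2008.

[14] G. Sonnevend, J. Stoer, and G. Zhao. On the complexity of following the central path of linear programs by linear extrapolation. II. *Math. Program.*, 52(3):527–553, 1991.

[15] M. J. Todd, K. C. Toh, and R. H. Tütüncü. On the Nesterov-Todd direction in semidefinite programming. *SIAM J. Optim.*, 8(3):769–796, 1998.

[16] M. J. Todd and Y. Ye. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. *Ann. Oper. Res.*, 62:233–252, 1996.

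[17] A. Vladu. Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. arXiv:2504.20619.
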